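# Parameter-free Regret for Adversarial Shortest Paths: The Price of High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the cost of not knowing the hitting time $T_\star$ of the best policy in stochastic shortest path problems with adversarial costs and known transitions. With full information, $K$ episodes and diameter $D$, the minimax regret $\sqrt{DT_\star K}$ is attainable in expectation without this knowledge. Chen, Luo and Wei (2021) asked whether such adaptation is also possible in high probability, or with bandit feedback. We answer both questions negatively and give efficient algorithms that attain the optimal trade-offs. Against an adaptive adversary, optimal regret on instances with $T_\star\le D$ forces regret of order $T_\star\sqrt K$ on others, even at confidence $0.9$. Against an oblivious adversary, adaptation has a polynomial price in the failure probability $\delta$: we obtain regret $\tilde O(D+\sqrt{DT_\star K/\delta})$, and the exponent of $\delta$ is optimal. Our methods also settle the high-probability question for multi-scale experts.

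## 1 Introduction

This paper studies online learning in stochastic shortest path (SSP) problems with adversarial costs. In each of $K$ episodes, a learner moves through a Markov decision process (MDP) until it reaches a goal. Its steps in episode $k$ are charged according to an arbitrary cost function $c_k$, for a total of $C_k$. If $q_\pi$ lists the expected number of visits of a policy $\pi$ to each state-action pair, the *regret* against $\pi$ is
$$R_K(\pi)=\sum_{k=1}^K C_k-\sum_{k=1}^K\langle q_\pi,c_k\rangle .$$
Regret bounds involve the number $N$ of state-action pairs, the diameter $D$, and the expected time $T_\star$ that the best policy takes to reach the goal. The first two are properties of the MDP. The third depends on the future costs and can be far larger than $D$.

Rosenberg and Mansour (2021) introduced this problem. For known transitions, Chen et al. (2021a) showed that the minimax regret is $\tilde\Theta(\sqrt{DT_\star K})$ with full information and $\tilde\Theta(\sqrt{NDT_\star K})$ with bandit feedback. Only one of their algorithms is *parameter-free*, meaning that it does not need $T_\star$. It requires full information and controls only the expected regret. They posed the high-probability case and the bandit case as open problems.

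Chen and Luo (2021) raise the high-probability question again, and the recent parameter-free bounds of Johnson et al. (2025) are also in expectation. The same obstacle arises for experts whose losses have different scales (Bubeck et al., 2017; Foster et al., 2017). Chen et al. (2021b) leave open whether their bounds for experts hold in high probability when the learner must sample one expert, and suspect that they do not.

We resolve these questions. Suppose we demand regret $\tilde O(B)$ whenever $T_\star\le D$, and write $V=DT_\star K$. The table gives the best possible regret for larger $T_\star$, up to logarithmic factors and capped at $DK$.

| Setting | General budget $B$ | Smallest budget |
|---|---|---|
| Full information, expectation (Chen et al., 2021a) | $\sqrt V$ | $\sqrt{DT_\star K}$ |
| Full information, probability $1-\delta$, oblivious adversary | $\min\{V/B,\sqrt{V/\delta}\}$ | $\min\{T_\star\sqrt K,\sqrt{DT_\star K/\delta}\}$ |
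| Full information, probability $1-\delta$, adaptive adversary | $V/B$ | $T_\star\sqrt K$ |
| Bandit feedback, expectation | $NV/B$ | $T_\star\sqrt{NK}$ |

Here $D\sqrt K\lesssim B\lesssim\sqrt V$. In the last row both endpoints are multiplied by $\sqrt N$, and $K\ge N$. We prove the upper and lower bounds in the last three rows.

**Motivation:** Regret can be negative, so a bound on its expectation does not control a single run even at constant confidence. In unconstrained online convex optimization, this gap can be closed at a logarithmic cost (Zhang and Cutkosky, 2022). Our results show that it cannot be closed so cheaply when the learner has to sample its decisions. Earlier work on unequal guarantees for different comparators concerns expected regret (Even-Dar et al., 2008; Koolen, 2013; Lattimore, 2015). The trade-offs in the second and third rows do not appear in expectation.

**Contribution and Organization:** Section 2 fixes the setting and Section 3 explains the difficulty. Section 4 proves the full-information lower bounds on an MDP with four states. Section 5 matches the bound for adaptive adversaries. Section 6 builds on it to obtain the parameter-free guarantee for oblivious adversaries. Section 7 treats bandit feedback and experts. All proofs are in the appendices.

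## 2 Preliminaries

We use the protocol of Chen et al. (2021a). The MDP has finitely many states, all reachable from the start state $s_0$, an additional goal state, and a known transition kernel $P$. Its set $\mathcal X$ of state-action pairs has size $N$. Before episode $k$, the adversary fixes $c_k:\mathcal X\to[0,1]$. An *adaptive* adversary may use the earlier episodes, while an *oblivious* one fixes all costs in advance. After reaching the goal, the learner observes $c_k$ (full information) or its values on the visited pairs (bandit feedback).

A stationary policy is *proper* if it reaches the goal almost surely from every state, and we assume that one exists. Its hitting time is $T^\pi=\|q_\pi\|_1$, and we set $V^\pi=DT^\pi K$. The *fast policy* minimizes the expected time to the goal from every state, and $D\ge1$ is the largest of these times. We write $R_K$ and $T_\star$ for the regret against, and the hitting time of, the best deterministic proper policy in hindsight.

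Each $q_\pi$ belongs to the polyhedron
$$\mathcal Q=\Big\{q\ge0:\ \sum_a q(s,a)=\mathbf 1\{s=s_0\}+\sum_{x\in\mathcal X}P(s\mid x)q(x)\ \text{ for all } s\Big\}.$$
For $q\in\mathcal Q$, let $\pi_q(a\mid s)\propto q(s,a)$, defined arbitrarily where $q(s,\cdot)=0$. If $p_i(x)$ is the probability that $\pi_q$ uses $x$ at step $i$, induction on the number of steps gives $\sum_i p_i(x)\le q(x)$.

For $0<\lambda\le1/(4D)$ we will use the penalized costs
$$f^\lambda_k(u)=\langle u,c_k\rangle+4\lambda D\|u\|_1,\qquad M^\lambda(t)=\min_{u\in\mathcal Q}\sum_{k\le t}f^\lambda_k(u).$$
Comparison with the fast policy shows that, for $t\ge1$ and any minimizer $u$,
$$M^\lambda(t)\le2Dt,\qquad 1\le\|u\|_1\le 1/(2\lambda).\tag{1}$$

Throughout, $K\ge2$, $\delta\in(0,1)$ and $\iota=20\log(8NDK/\delta)$. The symbols $O$ and $\Omega$ hide universal constants, and a tilde also hides logarithms. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

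## 3 Challenges

A natural plan is to take an algorithm with small expected regret and add a martingale bound. The variance of that martingale depends on the policies that the *learner* plays. These may be very slow even when the best policy turns out to be fast.

To see informally why this matters, consider a slow policy that saves $\mu$ per episode on average and whose cost has variance $\sigma^2$. In a convex problem, the learner could move a fraction $p$ of the way toward it. This gains $p\mu$ with variance $p^2\sigma^2$, so small bets are nearly free of risk. In an SSP, the learner may only be able to *play the policy with probability $p$*. The gain is the same, but the variance is about $p\sigma^2$.

Decreasing $p$ therefore only slows down one and the same random walk. That walk typically falls by $\sigma^2/\mu$ before it rises for good. A learner with budget $B$ must decline the bet when $\mu\ll\sigma^2/B$, which costs regret $K\sigma^2/B$. For a policy with hitting time $T$, the variance $\sigma^2$ can be of order $DT$.

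This argument needs the adversary to end the bet while the learner is behind. The dip lasts about $\sigma^2/\mu^2$ episodes, and a learner can randomize when it occurs. An oblivious adversary then hits it with probability about $\sigma^2/(K\mu^2)$. Equating this with $\delta$ suggests the regret $K\mu=\sigma\sqrt{K/\delta}$. The next three sections show that both predictions are correct.

## 4 Lower Bounds via Ruin

Fix $D\ge2$ and $T\ge4D$, and set $d=D-1$ and $\tau=T-1$. The MDP $\mathcal M_m$ is as follows.

- The start state has $m+1$ actions, which lead to a *fast state* or to one of $m$ *slow states*.
- The fast state and an *exit state* each have one action. It reaches the goal with probability $1/d$ and otherwise stays in place.
- A slow state has two actions. *Wait* reaches the goal with probability $1/\tau$ and otherwise stays in place. *Leave* moves to the exit state.

The diameter is $D$ and $N=3m+3$. The fast policy has hitting time $D$, and waiting in a slow state has hitting time $T$.

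**Definition 1.** A learner has *guarantee $(B,R)$ at confidence $1-\delta$* against a class of adversaries if, for each adversary in the class,
$$\Pr(R_K>B,\ T_\star\le D)\le\delta,\qquad \Pr(R_K>R,\ T_\star\le T)\le\delta .$$
It has guarantee $(B,R)$ *in expectation* if $\mathbb ER_K\le B$ on every fixed cost sequence with $T_\star\le D$, and $\mathbb ER_K\le R$ on every one with $T_\star\le T$.

**Theorem 2.** There is a universal $\epsilon_0>0$ with the following property. Let $K$ be even, $T\le\epsilon_0DK$, $V=DTK$ and $0<B\le\epsilon_0\sqrt V$. Suppose a full-information learner on $\mathcal M_1$ has guarantee $(B,R)$ at confidence $1-\delta$.

(a) If the guarantee holds against adaptive adversaries and $\delta\le1/10$, then
$$R=\Omega\big(\min\{DK,\ V\log(1/\delta)/B\}\big).$$
(b) If it holds against oblivious adversaries and $\delta\le\epsilon_0$, then
$$R=\Omega\big(\min\{DK,\ V/B,\ \sqrt{V/\delta}\}\big).$$

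In particular, no parameter-free learner has regret $\sqrt{DT_\star K}\,\mathrm{polylog}(K/\delta)$ with probability $1-\delta$, even against oblivious adversaries. To see this, fix $D$, let $T\to\infty$, take $K$ to be a large power of $T$, and set $\delta=1/K$. The conclusion survives additive terms that are polynomial in $T$. Since $\mathcal M_1$ has four states, it also survives arbitrary factors depending on $N$.

## 5 Adaptive Adversaries via Quitting

A policy with small $T^\pi$ can still enter, with small probability, a region that takes very long to leave. Earlier high-probability results therefore involve the largest hitting time of the best policy over all states. We avoid this quantity by occasionally giving up.

To *play $q$ with quitting rate $\lambda$*, follow $\pi_q$, but before each step switch to the fast policy for the rest of the episode with probability $1-e^{-\lambda}$. Chen et al. (2022) use a related random switch to approximate an SSP by discounted problems. Here it converts a first moment into an exponential moment.

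**Lemma 3.** Play $q\in\mathcal Q$ with quitting rate $\lambda\le1/(2D)$ under costs $c$. Let $U$ be the cost paid before quitting, and let $F$ be the number of steps taken afterwards. Then
$$\mathbb Ee^{\lambda U}\le1+\lambda\langle q,c\rangle,\qquad \mathbb Ee^{\lambda F}\le1+2\lambda^2D\|q\|_1 .$$

Both bounds are linear in $q$, so what remains is an online linear problem. We solve it with a weighted entropy that has several learning rates per coordinate, following Chen et al. (2021b). Let $\eta$ range over the powers of two in $(\lambda/4,1/4]$, and define
$$\mathcal Z=\Big\{z\ge0:\sum_\eta z(\cdot,\eta)\in\mathcal Q\Big\},\qquad \psi(z)=\sum_{x,\eta}\frac1\eta\Big(z(x,\eta)\log\frac{Nz(x,\eta)}{\eta^2}-z(x,\eta)+\frac{\eta^2}N\Big).$$

**Algorithm 1** (input $\lambda$). In episode $k$:

1. Let $z_k$ minimize $\psi(z)+\sum_{s<k}\langle z,\hat\ell_s\rangle$ over $\mathcal Z$.
2. Play $q_k=\sum_\eta z_k(\cdot,\eta)$ with quitting rate $\lambda$.
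3. Set $\ell_k(x)=c_k(x)+2\lambda D$ and $\hat\ell_k(x,\eta)=-\eta^{-1}\log(1-\eta\ell_k(x))$.

**Theorem 4.** Let $1/(8DK^2)\le\lambda\le1/(4D)$. Against any adaptive adversary, with probability at least $1-\delta/(4K)$, Algorithm 1 satisfies
$$\sum_{k\le t}C_k\le M^\lambda(t)+\iota/\lambda\qquad\text{for all }t\le K.$$
Hence for $B\in[4D\iota,4DK\iota]$, the choice $\lambda=\iota/B$ gives $R_K(\pi)\le B+4\iota V^\pi/B$ for all proper $\pi$ simultaneously.

This matches Theorem 2(a). When $\delta\le1/(NDK)$, the term $4\iota V^\pi/B$ matches it up to a constant factor.

## 6 Oblivious Adversaries via Randomized Doubling

Consider running Algorithm 1 at *levels* $j=0,\dots,J$, with budgets $w_j=2^jB$ and rates $\lambda_j=\iota/w_j$. Moving to level $j$ reduces the penalty on slow policies but risks a loss of order $w_j$. That loss is too large if the best policy turns out to be fast.

We move up only when level $j$ has outperformed the lower levels by a margin $h_j$. If its lead later grows by another $9w_j$, the learner has collected a surplus that cancels the deviations of all its runs. The method can fail if the largest lead falls inside this window of width $9w_j$. Choosing $h_j$ at random makes that unlikely. The random offsets are in the spirit of Kalai and Vempala (2005), and raising the stakes after a lead is observed goes back to Even-Dar et al. (2008).

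Let $J=\lceil\log_2K\rceil$. Write $\mathcal A_j$ for Algorithm 1 with input $\lambda_j$, and $M_j=M^{\lambda_j}$.

**Algorithm 2** (inputs $B,\delta$).

1. Set $h_0=0$. For $1\le j\le J$, draw $h_j$ independently and uniformly from $[0,18Jw_j/\delta]$. Start running $\mathcal A_0$.
2. After episode $t$, compute
$$\Psi_j(t)=\min_{i\le j}\{M_i(t)+h_i\},\qquad \mathrm{lead}_j(t)=\Psi_{j-1}(t)-M_j(t)-h_j .$$
3. Level $0$ is always *open*. Level $j\ge1$ becomes permanently *open* when its lead first exceeds $0$, and *secure* when its lead first exceeds $9w_j$. Let $j(t)$ be the highest open level.
4. If level $j(t)$ has just become open or just become secure, switch to a fresh copy of $\mathcal A_{j(t)}$.

**Theorem 5.** Let $B\in[4D\iota,4DK\iota]$. Against any oblivious adversary, with probability at least $1-\delta$, Algorithm 2 satisfies for all proper $\pi$
$$R_K(\pi)\le8B+\min\Big\{\frac{4\iota V^\pi}{B},\ 56\sqrt{\frac{\iota JV^\pi}{\delta}}\Big\}.$$

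With $B=4D\iota$ we obtain $R_K=\tilde O(D+\sqrt{DT_\star K/\delta})$ without any knowledge of $T_\star$. So the minimax rate is attainable at every fixed confidence level against oblivious adversaries, although it is unattainable at confidence $0.9$ against adaptive ones.

## 7 Bandit and Expert Extensions

With bandit feedback, adaptation fails even in expectation. The proof follows the exploration argument of Lattimore (2015).

**Theorem 6.** Let $m\ge4$, $B>0$, and let $K$ be even. A bandit learner on $\mathcal M_m$ with guarantee $(B,R)$ in expectation has $R=\Omega(\min\{DK,\ NDTK/B\})$.

For the matching algorithm, the error in the estimated cost of a pair depends on the smallest occupancy that the learner has given it. Lee et al. (2020) and Chen et al. (2021a) offset such errors with increasing learning rates. We use a penalty that becomes linear beyond a point set by the iterates, adapting the cancellation technique of Zhang and Cutkosky (2022). The weights $1+\lambda i$ below are those of the skewed occupancy measures of Chen et al. (2021a).

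Set $\gamma=\lambda/36$, $y_{\max}=2/\lambda$ and $\mathcal Y=\{q+\frac1K\mathbf 1:q\in\mathcal Q,\ \|q\|_1\le1/\lambda\}$. Define
$$\phi(y;v)=\begin{cases}\log(y_{\max}/y),&y\le v,\\ \log(y_{\max}/v)+1-y/v,&y>v,\end{cases}$$
$$\Phi_k(y)=\sum_{s\le k}\langle y,\hat\ell_s\rangle+\frac1\gamma\sum_x\Big(\log\frac{y_{\max}}{y(x)}+\iota\,\phi\big(y(x);v_k(x)\big)\Big).$$

**Algorithm 3** (input $\lambda$). Start with $v_0\equiv y_{\max}$. In episode $k$:

1. Let $y_k=q_k+\frac1K\mathbf 1$ minimize $\Phi_{k-1}$ over $\mathcal Y$. Set $v_k=\min\{v_{k-1},y_k\}$ coordinatewise.
2. Play $q_k$ with quitting rate $\lambda$, and quit in any case after $\lceil1/\lambda\rceil$ steps. Let $x_1,\dots,x_{I_k}$ be the pairs used before quitting.
3. With $\ell_k(x)=c_k(x)+4\lambda D$, set
$$A_k(x)=\sum_{i\le I_k:\,x_i=x}(1+\lambda i)\,\ell_k(x),\qquad \hat\ell_k(x)=\frac{A_k(x)-\frac\gamma2A_k(x)^2}{y_k(x)}.$$

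**Theorem 7.** Let $B\in[24ND\iota^2,24NDK\iota^2]$ and $\lambda=6N\iota^2/B$. Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 3 satisfies $R_K(\pi)\le B+36\iota^2NV^\pi/B$ for all proper $\pi$. For $\delta=(DK^2)^{-2}$ and fixed costs, the bound also holds in expectation up to an additive constant.

Finally, consider $N$ experts with losses $|\ell_{k,i}|\le r_i$, where $0<r_1\le\dots\le r_N$ are known. In round $k$ the learner samples $i_k$ and then sees all losses. Let $R_K(i)=\sum_k(\ell_{k,i_k}-\ell_{k,i})$ and $V_i=\sum_k\ell_{k,i}^2$.

**Theorem 8.** Let $J=\lceil\log_2(Kr_N/r_1)\rceil$ and $\kappa=\log(N(4J+2)/\delta)$.

(a) For $B\ge8\kappa r_1$, there is a learner that, against any adaptive adversary and with probability at least $1-\delta$, has $R_K(i)\le B+2\kappa V_i/B$ for all $i$ with $r_i\le B/(8\kappa)$.

(b) For $B\ge8\kappa r_1$, there is a learner that, against any oblivious adversary and with probability at least $1-\delta$, has $R_K(i)\le8B+2\kappa V_i/B$ for those $i$, and
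$$R_K(i)\le8B+O\big(\sqrt{\kappa JV_i/\delta}+\kappa Jr_i/\delta\big)\qquad\text{for all }i.$$

(c) Let $N=2$, and suppose the adversary can set $\ell_{k,1}-\ell_{k,2}$ to any of $a,-b,0$, where $0<a\le b\le\epsilon_0aK$. Let $V=abK$ and $0<B\le\epsilon_0\sqrt V$. If a learner ensures $\Pr(R_K(1)>B)\le\delta$ and $\Pr(R_K(2)>R)\le\delta$, then both parts of Theorem 2 hold with $aK$ in place of $DK$.

Taking $\ell_{k,1}=0$ and $a=b=r_2$ in (c) rules out high-probability versions of both the multi-scale bound $\tilde O(r_i\sqrt K)$ and the second-order bound $\tilde O(r_i+\sqrt{V_i})$.

**Complexity Analysis:** Algorithms 1 and 3 solve one convex program per episode, with $O(N\log(DK))$ variables and linear constraints. Algorithm 2 additionally solves $J+1$ linear programs over $\mathcal Q$.

## 8 Conclusion

We have characterized the cost of not knowing the hitting time of the best policy. Sampling makes even a cautious bet on a slow policy risky, and this rules out parameter-free regret with logarithmic dependence on $1/\delta$. Random quitting attains the resulting trade-off. When the adversary cannot see the learner's losses, randomized doubling recovers the minimax rate at the optimal price $\delta^{-1/2}$.

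**Limitations:** The upper and lower bounds differ by logarithmic factors. Our algorithms use the transition kernel, although the lower bounds also apply when it is unknown. The lower bounds rely on costs being revealed only after each episode, as in the original problem. Finally, Algorithm 2 takes $\delta$ as input and bounds the regret only at the last episode.

## A Ruin and the Lower Bounds

We begin with two lemmas. The first is the classical Khas'minskii bound. The second starts from the exponential martingale of ruin theory.

**Lemma 9.** Let $G$ be a stopping time for a filtration $(\mathcal H_i)$, with $\mathbb E[G-i\mid\mathcal H_i]\le L$ on $\{G>i\}$ for every $i\ge0$. Then $\mathbb EG^r\le r!L^r$ for all integers $r\ge1$, and $\mathbb Ee^{\theta G}\le1/(1-\theta L)$ for $0\le\theta<1/L$.

*Proof.* We have $G^r\le r\sum_{0\le i<G}(G-i)^{r-1}$. Apply the induction hypothesis to each remaining time $G-i$, conditionally on $\mathcal H_i$. This gives $\mathbb EG^r\le r\,(r-1)!\,L^{r-1}\mathbb EG$. Summing the exponential series gives the second claim. ∎

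**Lemma 10 (Ruin).** Let $W_t=\sum_{k\le t}\xi_k$, $t\le n$, be an adapted process, and let $\theta,\sigma>0$. Suppose that, conditionally on the past, each increment satisfies:

1. $\mathbb Ee^{-\theta\xi_k}\ge1$;
2. $\mathbb E\big[e^{-\theta(\xi_k+z)}\mathbf 1\{\xi_k<-z\}\big]\le2\Pr(\xi_k<-z)$ for all $z\ge0$;
3. $\mathbb E\xi_k\le\theta\sigma^2$ and $\mathrm{Var}(\xi_k)\le\sigma^2$.

Let $\beta=\Pr(W_n<1/\theta)$. Then for every $B\ge0$,
$$\Pr\big(\min_{t\le n}W_t<-B\big)+\beta\ge0.3\,e^{-\theta B},\tag{2}$$
$$(8\theta^2\sigma^2n+2)\max_{t\le n}\Pr(W_t<-B)+\beta\ge0.04\,e^{-\theta B}.\tag{3}$$

*Proof.* Let $\rho$ be the first time that $W_t<-B$. By condition 1, $e^{-\theta W_t}$ is a submartingale, and condition 2 controls its overshoot at $\rho$. Optional stopping gives
$$1\le\mathbb Ee^{-\theta W_{\rho\wedge n}}\le2e^{\theta B}\Pr(\rho\le n)+e^{\theta B}\beta+e^{-1},$$
which implies (2).

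For (3), let $g=\lfloor1/(4\theta^2\sigma^2)\rfloor$. Call $n$, and each positive multiple of $g+1$ below $n$, a checkpoint. There are at most $4\theta^2\sigma^2n+1$ of them.

Let $\rho'$ be the first time that $W_t<-B-2/\theta$. If $\rho'\le n$, the first checkpoint at or after $\rho'$ is at most $g$ rounds away. Over those rounds, the drift of $W$ is at most $1/(4\theta)$ and its martingale part has variance at most $1/(4\theta^2)$. By Chebyshev's inequality, $W$ is below $-B$ at that checkpoint with conditional probability at least $1/2$. A union bound over the checkpoints gives
$$\Pr(\rho'\le n)\le(8\theta^2\sigma^2n+2)\max_t\Pr(W_t<-B).$$
Now apply (2) with $B+2/\theta$ in place of $B$. ∎

### The cost sequences

Let $n=K/2$. We use three kinds of episodes on $\mathcal M_m$.

- In a *betting* episode, a step costs $1/2$ in the fast state and $1$ in the exit state. Waiting in slow state $i$ costs $Y_{k,i}\sim\mathrm{Bernoulli}(p_i)$ per step, where the $Y_{k,i}$ are independent. All other costs are zero.
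- In a *closing* episode, the start state and the fast state cost $0$, and all other pairs cost $1$.
- In a *free* episode, all costs are zero.

The guarantees of Definition 1 extend to random costs by averaging. We record three facts.

**(F1)** Suppose at most $n$ betting episodes are followed by closing episodes. The fast policy costs at most $nd/2$, and any policy that enters a slow state costs at least $nd$. Hence $T_\star=D$, and $R_K$ is at least the regret against the fast policy over the betting episodes.

**(F2)** Suppose $n$ betting episodes are followed by free episodes. Then $T_\star\le T$, and $R_K$ is at least the regret against any waiting policy over the betting episodes.

**(F3)** The trajectory of episode $k$ is independent of $(Y_{k,i})_i$, because feedback comes afterwards. Suppose the learner enters slow state $i$ and eventually leaves it with probability $s$. Each wait succeeds with probability $1/\tau$, so the expected number of waits is $(1-s)\tau$. The expected cost is therefore $(1-s)\tau p_i+sd$.

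### Proof of Theorem 2

Set $R'=\max\{R,\sqrt V\}\ge B$, $C_0=2^{27}$ and $\theta=C_0R'/V$. We first prove the bounds for $R'$. We may assume $\theta T\le1/8$, since otherwise $R'\ge DK/(8C_0)$. Choose
$$\mu=\theta d\tau/1024\le d/8,\qquad p_1=(d/2-\mu)/\tau .$$
Over $n$ betting episodes, define
$$\xi_k=d/2-C_k,\qquad W_t=\sum_{k\le t}\xi_k,\qquad S=\sum_{k\le n}(d/2-\tau Y_{k,1}).$$
The regret against the fast policy after $t$ episodes is $-W_t$. The regret against the waiting policy after $n$ episodes is $S-W_n$.

**Step 1: the conditions of Lemma 10 hold with $\sigma^2=3d\tau$.** By (F3), $\mathbb E\xi_k\le\mu\le\theta\sigma^2$ for every strategy.

For condition 1, fix the learner's randomness for the episode. If it chooses the fast state, or if $s\ge1/4$, then $\mathbb E\xi_k\le0$ and Jensen's inequality applies. Otherwise, with probability at least $3/4-s\ge1/2$, it waits at least $\tau/4$ times. Since $p_1\ge d/(4\tau)$ and $\tau\ge4d$, we then have $-\xi_k\ge\tau/8$ with probability at least $d/(8\tau)$. The inequality $e^z\ge1+z+\max\{z,0\}^2/2$ gives
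$$\mathbb Ee^{-\theta\xi_k}\ge1-\theta\mu+\frac{\theta^2}2\cdot\frac{\tau^2}{64}\cdot\frac d{8\tau}=1 .$$

For condition 2, stop at the step where the cost of the episode first exceeds $d/2+z$. The excess at that step is at most $1$. Under any strategy and any history, the expected remaining time is at most $2T$. By Lemma 9, the conditional expectation of $e^{-\theta(\xi_k+z)}$ is at most $e^\theta/(1-2\theta T)\le2$.

For the variance, $C_k\le Y_{k,1}G_\tau+G_d$, where $G_\tau$ and $G_d$ are geometric with means $\tau$ and $d$ and are independent of $Y_{k,1}$. Hence $\mathbb EC_k^2\le4p_1\tau^2+4d^2\le3d\tau$.

**Step 2: the learner must take the bet.** Since $nd\tau\ge V/8$ and $1/\theta\le R'$, we have $n\mu\ge2^{14}R'\ge2(R+1/\theta)$. The multiplicative Chernoff bound for $\sum_kY_{k,1}$ gives
$$\Pr(S<n\mu/2)\le\exp\Big(-\frac{n\mu^2}{6d\tau}\Big)\le e^{-2\theta R'}\le0.01\,e^{-\theta B}.$$
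The last inequality uses $\theta R'\ge C_0$ and $R'\ge B$. By (F2), $\Pr(S-W_n>R)\le\delta$. Therefore $\beta\le\delta+0.01e^{-\theta B}$.

**Step 3: adaptive adversaries.** The adversary starts the closing episodes as soon as $W_t<-B$, or after episode $n$ if this has not happened. By (F1), $\Pr(\min_tW_t<-B)\le\delta$. Then (2) gives $\delta\ge e^{-\theta B}/7$. For $\delta\le1/10$, this implies $R'=\Omega(V\log(1/\delta)/B)$.

**Step 4: oblivious adversaries.** For each fixed $t\le n$, the adversary can start the closing episodes after episode $t$. Hence $\Pr(W_t<-B)\le\delta$ for every $t$. Since $\sigma^2n\le3V/2$ and $\theta^2V\ge1$, inequality (3) gives $15\theta^2V\delta\ge0.03e^{-\theta B}$. If $\theta B\ge1$, then $R'\ge V/(C_0B)$. Otherwise $R'=\Omega(\sqrt{V/\delta})$.

The constants obtained so far do not depend on $\epsilon_0$, and every term in the two minima is at least $\sqrt{V/\epsilon_0}$. For small enough $\epsilon_0$ we conclude that $R'>\sqrt V$, so $R'=R$. ∎

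### Proof of Theorem 6

Set $\Delta=\min\{d/4,\ md\tau/(256B)\}$ and $p_\pm=(d/2\pm\Delta)/\tau$. In environment $0$, all slow states have parameter $p_+$. In environment $i$, slow state $i$ has parameter $p_-$ instead. Let $n_i$ be the number of the $n$ betting episodes in which the learner enters slow state $i$.

By (F1) and (F3), $\Delta\sum_i\mathbb E_0n_i\le B$. So some $i$ has $\mathbb E_0n_i\le\min\{B/\Delta,n\}/m$. The learner sees $Y_{k,i}$ only if it enters that state. By the chain rule, the Kullback–Leibler divergence between its observations in environments $0$ and $i$ is at most
$$\mathbb E_0n_i\cdot\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac B{m\Delta}\cdot\frac{32\Delta^2}{d\tau}\le\frac18 .$$
Pinsker's inequality gives $\mathbb E_in_i\le n/m+n/4\le n/2$. By (F2) and (F3),
$$R\ge\Delta\,(n-\mathbb E_in_i)\ge\Delta K/4 .$$
The claim follows from $d\ge D/2$, $\tau\ge T/2$ and $m\ge N/4$. ∎

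## B Quitting with Full Information

### Proof of Lemma 3

Let $U_i$ be the cost of the first $i$ steps taken before quitting, and let $x_i$ be the pair used at step $i$. Since $U_i\le i$,
$$e^{\lambda U_i}-e^{\lambda U_{i-1}}\le\lambda c(x_i)e^{\lambda i}.$$
Step $i$ is taken before quitting and uses $x$ with probability $e^{-\lambda i}p_i(x)$. Summing over $i$ gives
$$\mathbb Ee^{\lambda U}-1\le\lambda\sum_{i,x}p_i(x)c(x)\le\lambda\langle q,c\rangle .$$
The probability of quitting is at most $\lambda\sum_{i,x}p_i(x)\le\lambda\|q\|_1$. Given that the learner quits, Lemma 9 bounds the expectation of $e^{\lambda F}$ by $1/(1-\lambda D)\le1+2\lambda D$. ∎

### Proof of Theorem 4

**Step 1: concentration.** Define $U_k$ and $F_k$ as in Lemma 3, so that $C_k\le U_k+F_k$. By that lemma, both
$$\exp\Big(\lambda\sum_{k\le t}(U_k-\langle q_k,c_k\rangle)\Big)\quad\text{and}\quad\exp\Big(\lambda\sum_{k\le t}(F_k-2\lambda D\|q_k\|_1)\Big)$$
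are supermartingales. By Ville's inequality, with probability at least $1-\delta/(4K)$, for all $t$,
$$\sum_{k\le t}C_k\le\sum_{k\le t}\langle q_k,\ell_k\rangle+\frac2\lambda\log\frac{8K}\delta .$$

**Step 2: the linear problem.** Let $\Gamma_k(z)=\psi(z)+\sum_{s\le k}\langle z,\hat\ell_s\rangle$. The uniform policy gives a positive point of $\mathcal Z$, so $z_k$ is positive. First-order optimality gives $\Gamma_{k-1}(z)\ge\Gamma_{k-1}(z_k)+D_\psi(z,z_k)$ on $\mathcal Z$, where $D_\psi$ is the Bregman divergence. Consequently,
$$\min_{\mathcal Z}\Gamma_k-\min_{\mathcal Z}\Gamma_{k-1}\ge\min_{z\ge0}\big\{\langle z,\hat\ell_k\rangle+D_\psi(z,z_k)\big\}=\sum_{x,\eta}\frac{z_k(x,\eta)}\eta\big(1-e^{-\eta\hat\ell_k(x,\eta)}\big)=\langle q_k,\ell_k\rangle .$$
Since $\psi\ge0$, we obtain $\sum_{k\le t}\langle q_k,\ell_k\rangle\le\Gamma_t(z)$ for every $z\in\mathcal Z$.

**Step 3: the comparator.** Let $u$ attain $M^\lambda(t)$. By (1), one of the available rates $\eta$ lies in $(\lambda\|u\|_1/4,\ \lambda\|u\|_1/2]$. Let $z$ equal $u$ at this rate and zero at the others. Then
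$$\psi(z)\le\frac{\|u\|_1}\eta\log\frac{N\|u\|_1}{\eta^2}+\frac12\le\frac4\lambda\log\frac{16N}{\lambda^2}+\frac12 .$$
Since $\ell_k\le2$ and $\eta\le1/4$, we have $\hat\ell_k(\cdot,\eta)\le(1+2\eta)\ell_k$. Also $\sum_{k\le t}\langle u,\ell_k\rangle\le2Dt$ by (1). Hence
$$\sum_{k\le t}\langle z,\hat\ell_k\rangle\le\sum_{k\le t}\langle u,\ell_k\rangle+2\lambda D\|u\|_1t=M^\lambda(t).$$
For $\lambda\ge1/(8DK^2)$ we have $4\log(16N/\lambda^2)+1+2\log(8K/\delta)\le\iota$, which proves the first claim. The second follows from $M^\lambda(K)\le\sum_k\langle q_\pi,c_k\rangle+4\lambda V^\pi$. ∎

## C Randomized Doubling

We analyze Algorithm 2 in a form that also covers experts.

**Lemma 11 (Doubling).** Let $f_k^0\ge f_k^1\ge\dots\ge f_k^J$ be losses, fixed in advance, on a common set of comparators, with values in $(-\infty,\infty]$. Suppose the minima $M_j(t)=\min_u\sum_{k\le t}f_k^j(u)$ are finite and attained. Assume:

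1. $|M_j(t)-M_j(t-1)|\le w_j$ for all $j$ and $t$.
2. With probability at least $1-\delta/(4J+2)$, a copy of $\mathcal A_j$ started after episode $s$ satisfies $\sum_{s<k\le t}C_k\le\min_u\sum_{s<k\le t}f_k^j(u)+w_j$ for all $t\le K$.

Then, with probability at least $1-\delta$, the total cost of Algorithm 2 is at most $M_0(K)+8B$, and at most $M_j(K)+26Jw_j/\delta$ for every $j\ge1$.

*Proof.* Write $L(t)=\sum_{k\le t}C_k$. Note that $\Psi_j(t)=\Psi_{j-1}(t)-\max\{\mathrm{lead}_j(t),0\}$, so
$$\Psi_j(t)=\Psi_{j(t)}(t)\qquad\text{for all }j\ge j(t).\tag{4}$$

**Step 1: the good event.** Level $j$ ends open but not secure exactly when
$$\max_{t\le K}\{\Psi_{j-1}(t)-M_j(t)\}-h_j\in(0,9w_j].$$
The losses are fixed, so the maximum is independent of $h_j$, and this event has probability at most $\delta/(2J)$. Given the offsets, the restart times are deterministic, and there are at most $2J+1$ runs. So with probability at least $1-\delta$, every open level $j\ge1$ becomes secure and every run obeys assumption 2. We work on this event.

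**Step 2: one run.** Suppose a run of $\mathcal A_j$ starts after episode $s$ and includes episode $t$. We claim that
$$L(t)-L(s)\le\Psi_i(t)-\Psi_i(s)+w_j\qquad\text{for every }i\le j.\tag{5}$$
Choose $i'\le i$ and $u$ with $\Psi_i(t)=h_{i'}+\sum_{k\le t}f_k^{i'}(u)$. Then $\Psi_i(s)\le h_{i'}+\sum_{k\le s}f_k^{i'}(u)$. Since $f_k^j\le f_k^{i'}$, we get $\sum_{s<k\le t}f_k^j(u)\le\Psi_i(t)-\Psi_i(s)$. Assumption 2 now gives (5).

**Step 3: all runs.** We show by induction that $L(s)\le\Psi_j(s)+6w_j$ at the time $s$ when $j$ becomes the highest open level. This holds for $j=0$ and $s=0$.

Level $j$ has at most two runs. By (5),
$$L(t)\le\Psi_j(t)+8w_j\tag{6}$$
from time $s$ up to and including the time $s'$ when a level $j'>j$ takes over, or up to time $K$ if none does. By (4), $\Psi_j(s'-1)=\Psi_{j'}(s'-1)$. By assumption 1, each side changes by at most $w_{j'}$ in one episode. Therefore
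$$L(s')\le\Psi_{j'}(s')+2w_{j'}+8w_j\le\Psi_{j'}(s')+6w_{j'},$$
which completes the induction.

**Step 4: cancellation.** Let $j^*=j(K)$. For $j\ge j^*$, (4) and (6) give $L(K)\le M_j(K)+h_j+8w_j$.

If $j^*\ge1$, let $s$ be the time when level $j^*$ becomes secure. By (6),
$$L(s)\le\Psi_{j^*}(s)+8w_{j^*}\le\Psi_{j^*-1}(s)-w_{j^*}.$$
The last run starts after episode $s$. Applying (5) to it with $i=j^*-1$ gives $L(K)\le\Psi_{j^*-1}(K)$, which also holds if $s=K$. So $L(K)\le M_j(K)+h_j$ for all $j<j^*$.

The lemma follows from $h_0=0$ and $h_j\le18Jw_j/\delta$. ∎

### Proof of Theorem 5

Take $f_k^j=f_k^{\lambda_j}$. All the rates $\lambda_j$ lie in $[1/(8DK^2),1/(4D)]$, and $4J+2\le4K$. Thus Theorem 4 gives assumption 2. For assumption 1, evaluate the objective at time $t$ on a minimizer for time $t-1$, using the fast policy if $t=1$. By (1), $0\le M_j(t)-M_j(t-1)\le1/\lambda_j\le w_j$.

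Lemma 11 now gives, for all $\pi$ and all $j\ge1$,
$$R_K(\pi)\le8B+\frac{4\iota V^\pi}B,\qquad R_K(\pi)\le\frac{26Jw_j}\delta+\frac{4\iota V^\pi}{w_j}.$$
Let $w^*=\sqrt{\iota V^\pi\delta/J}$ and $H=\sqrt{\iota JV^\pi/\delta}$, so that $Jw^*/\delta=\iota V^\pi/w^*=H$. Take the smallest $j$ with $w_j\ge w^*$.

- If $j=0$, the first bound is at most $8B+4H$.
- If $j\ge1$, then $w_j\le2w^*$ and the second bound is at most $56H$.
- If there is no such $j$, then $H\ge w^*>w_J\ge2DK$. The total cost is at most $M_0(K)+8B\le2DK+8B\le H+8B$. ∎

## D Cancellation for Bandit Feedback

### Proof of Theorem 7

Here $1/(4DK)\le\lambda\le1/(4D)$ and $0\le\ell_k\le2$. In this proof, let $U_k=\sum_{i\le I_k}\ell_k(x_i)$, and let $F_k$ be the number of steps after quitting. Set $\Lambda=\log(16NDK^2/\delta)\le\iota/10$.

**Step 1: the cost of quitting.** Each random decision on whether to quit triggers some number $F'$ of steps of the fast policy. By Lemma 9, its conditional exponential moment is $\mathbb Ee^{\lambda F'}\le e^{2\lambda^2D}$. Episode $k$ contains at most $I_k+1$ such decisions. A forced quit occurs only if $I_k\ge1/\lambda$, and then the corresponding moment is at most $e^{2\lambda D}\le e^{2\lambda^2DI_k}$.

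Hence $\exp(\lambda(F_k-4\lambda DI_k-2\lambda D))$ has conditional mean at most $1$. Also $C_k\le U_k-4\lambda DI_k+F_k$. So with probability at least $1-\delta/2$,
$$\sum_kC_k\le\sum_kU_k+2\lambda DK+\lambda^{-1}\log(2/\delta).\tag{7}$$

**Step 2: growth of the potential.** Let $\bar A=\sum_xA_k(x)$. Since $i\ge\frac12\sum_{i'\le i}\ell_k(x_{i'})$ and $1+\lambda i\le3$, we have
$$U_k+\lambda U_k^2/4\le\bar A\le3U_k .$$
It follows that $U_k\le\bar A-\gamma\bar A^2$. In particular $\gamma\bar A\le1$ and $\hat\ell_k\ge0$.

Replacing $v_{k-1}$ by $v_k$ in $\Phi_{k-1}$ preserves convexity, and changes neither the value nor the gradient at $y_k$. So $y_k$ remains a minimizer. We use first-order optimality, keep only the Bregman divergence of the logarithmic barrier, and minimize each coordinate freely:
$$\min_{\mathcal Y}\Phi_k-\min_{\mathcal Y}\Phi_{k-1}\ge\frac1\gamma\sum_x\log\big(1+\gamma y_k(x)\hat\ell_k(x)\big)\ge\sum_x\big(A_k(x)-\gamma A_k(x)^2\big)\ge U_k .$$
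The middle step uses $\log(1+z)\ge z-z^2/2$ for $z\ge0$. Since $\Phi_0\ge0$, we conclude that $\sum_kU_k\le\Phi_K(y)$ for all $y\in\mathcal Y$.

**Step 3: estimation error.** Fix $x$ and let $Z_k=A_k(x)/y_k(x)$. Since $(1+\lambda i)e^{-\lambda i}\le1$, the conditional mean of $Z_k$ is at most $\ell_k(x)$. For fixed $\nu>0$, the inequality $e^{z-z^2/2}\le1+z$ for $z\ge0$ and Ville's inequality give, with probability at least $1-e^{-\Lambda}$,
$$\sum_k\Big(Z_k-\frac{\gamma\nu}2Z_k^2-\ell_k(x)\Big)\le\frac\Lambda{\gamma\nu}.$$
Take a union bound over $x$ and over the at most $8DK^2$ values $\nu=2^i/K\le y_{\max}$ with $i\ge0$. The total failure probability is at most $\delta/2$.

Choose $\nu\in(v_K(x)/2,v_K(x)]$. Since $\hat\ell_k(x)=Z_k-\frac\gamma2y_k(x)Z_k^2$ and $y_k(x)\ge\nu$,
$$\sum_k\big(\hat\ell_k(x)-\ell_k(x)\big)\le\frac\iota{2\gamma v_K(x)}.\tag{8}$$

**Step 4: cancellation.** For all scalars $y,v>0$,
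$$\phi(y;v)+\frac y{2v}\le\log\frac{y_{\max}}y+1 .$$
This is immediate for $y\le v$. For $y>v$ it follows from $\log r\le r/2$ with $r=y/v$.

Let $u$ attain $M^\lambda(K)$. By (1), $y=u+\frac1K\mathbf 1$ lies in $\mathcal Y$, and $\log(y_{\max}/y(x))\le\Lambda$. Combining (8) with the last display,
$$\Phi_K(y)\le M^\lambda(K)+2N+\frac N\gamma\big(\Lambda+\iota(\Lambda+1)\big)\le M^\lambda(K)+2N+\frac{5N\iota^2}\lambda ,$$
where we used $\iota\ge55$. With (7) and Step 2, this gives $R_K(\pi)\le6N\iota^2/\lambda+6\lambda V^\pi$, which is the stated bound.

Finally, $C_k\le\lceil1/\lambda\rceil+F_k$, and $\mathbb EF_k^2\le2D^2$ by Lemma 9. So the total cost has $L^2$ norm $O(DK^2)$. By the Cauchy–Schwarz inequality, the failure event contributes $O(\sqrt\delta DK^2)$ to the expected regret. ∎

## E Multi-scale Experts

### Proof of Theorem 8

**(a)** We use a variant of Prod (Cesa-Bianchi et al., 2007). Given $\lambda$, keep the experts with $\lambda r_i\le1/8$. In round $t+1$, sample one of them with probability proportional to $\omega_{t,i}=\prod_{k\le t}(2-e^{\lambda\ell_{k,i}})$.

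If $\alpha$ is the conditional mean of $e^{\lambda\ell_{t,i_t}}$, the total weight is multiplied by $2-\alpha$ in round $t$. Since $\alpha(2-\alpha)\le1$, the process $\exp(\lambda\sum_{k\le t}\ell_{k,i_k})\sum_i\omega_{t,i}$ is a supermartingale. It starts at most at $N$.

The second derivative of $-\log(2-e^z)$ is at most $4$ on $[-1/8,1/8]$, so $-\log(2-e^z)\le z+2z^2$ there. By Ville's inequality, with probability at least $1-\delta/(4J+2)$,
$$\sum_{k\le t}\ell_{k,i_k}\le\sum_{k\le t}\big(\ell_{k,i}+2\lambda\ell_{k,i}^2\big)+\kappa/\lambda$$
for all $t$ and all kept $i$. Take $\lambda=\kappa/B$.

**(b)** Run Algorithm 2, with $\mathcal A_j$ the learner from (a) at rate $\lambda_j=\kappa/w_j$. Set $f_k^j(i)=\ell_{k,i}+2\lambda_j\ell_{k,i}^2$ if $\lambda_jr_i\le1/8$, and $f_k^j(i)=\infty$ otherwise. The finite values are at most $w_j$ in absolute value, so Lemma 11 applies.

Level $0$ gives the first bound. For the second, use the smallest $j$ with $w_j\ge\max\{\sqrt{\kappa V_i\delta/J},\ 8\kappa r_i\}$ and argue as in the proof of Theorem 5. Such a level exists because $w_J\ge8\kappa Kr_N$.

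**(c)** Define $R'$ and $\theta$ as in the proof of Theorem 2. We may assume $\theta b\le1/2$, since otherwise $R'\ge aK/(2C_0)$. Let the differences $X_k=\ell_{k,1}-\ell_{k,2}\in\{a,-b\}$ be independent with mean $\mu=\theta ab/8$. Set $n=K$, $\xi_k=X_k\mathbf 1\{i_k=2\}$ and $S=\sum_kX_k$. Then $R_K(1)=-W_n$ and $R_K(2)=S-W_n$.

We check the conditions of Lemma 10 with $\sigma^2=ab$.

- We have $\Pr(X_k=-b)=(a-\mu)/(a+b)\ge a/(4b)$. Hence $\mathbb Ee^{-\theta X_k}\ge1-\theta\mu+\theta^2ab/8=1$, which gives condition 1.
- Condition 2 follows from $e^{\theta b}\le2$.
- Condition 3 follows from $\mu\le\theta ab$ and $\mathbb EX_k^2=ab+(a-b)\mu\le ab$.

Moreover $K\mu=C_0R'/8\ge2(R+1/\theta)$, and the Chernoff bound gives
$$\Pr(S<K\mu/2)\le\exp\big(-K\mu^2/(24ab)\big)\le e^{-2\theta R'}.$$
So again $\beta\le\delta+0.01e^{-\theta B}$. Steps 3 and 4 of the proof of Theorem 2, and its final paragraph, now apply with rounds of zero difference in place of closing episodes. ∎
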